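# ON THE EXACT ERROR TAILS OF A GIRSANOV THEOREM BASED PARTICLE FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the $L_p$-convergence of the Girsanov theorem based particle filter can be strengthened toward a concentration inequality. We consider a fixed number of measurements, and dynamic and importance drifts whose difference is bounded and uniformly continuous. If this difference, scaled by the noise covariance, has non-zero circulation around some closed curve, then exponential concentration fails. If the difference is also small enough at infinity, then the best constant in the $L_p$ bound is $\exp((1+o(1))\sigma^2p^2/8)$. In that case, for non-degenerate bounded continuous test functions, a small fixed error has probability $\exp(-(1+o(1))\log^2N/(2\sigma^2))$ with $N$ particles. The constant $\sigma^2$ is the largest one-step time integral of twice Mañé's critical value of the drift difference. A vortex model and the Beneš model serve as examples.

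***Index Terms*—** Girsanov theorem, particle filter, lower bound, large deviations, Mañé's critical value

## 1. INTRODUCTION

This article gives lower bounds, and matching upper bounds, for the error of the Girsanov theorem based particle filter [1] in the model
$$dX(t)=f(X(t),t)\,dt+L(t)\,dB(t),\qquad y_k\sim\rho_k(y_k\mid X(t_k)).\tag{1}$$
Here $X(t)\in\mathbb R^n$, $B$ is a standard Brownian motion, and the measurements $y_1,\dots,y_M$ are fixed. Building on [2], Särkkä and Moulines [3] showed that a uniform $p$th moment bound on the weights gives the $L_p$ rate $N^{-1/2}$. When the importance drift differs from $f$ by a bounded function, that bound holds for every $p$. We ask how the constants must grow with $p$, and how unlikely a large error really is.

For bounded weights, errors satisfy exponential inequalities and large deviation principles at speed $N$ [4, 5], and their moderate deviations are Gaussian [6, 7]. For unbounded weights, there are moment bounds [2, 3, 8] and examples of importance samplers with polynomial error tails [9]. None of these results determines the error tail of the present filter, whose weights have all moments but are usually unbounded.

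We show that large errors are produced by a single particle that runs rapidly around a closed curve between two measurements. The best curve is described by Mañé's critical value [10, 11]. On compact manifolds, this value is known to govern the vanishing viscosity limit of principal eigenvalues of twisted generators [12, 13], and these are the closest earlier results to our weight estimates. Long-time deviations of stochastic line integrals are studied in [14]. Here we need estimates on a fixed time interval, in $\mathbb R^n$, and with time-dependent coefficients, and we carry them through the interacting particle system. The competition between Gaussian fluctuations and one large summand is classical for independent sums [15].

## 2. THE PARTICLE FILTER

Let $g$ be the importance drift, and put
$$h=f-g,\qquad u=(LL^T)^{-1}h.$$
We abbreviate $\rho_k(x)=\rho_k(y_k\mid x)$.

**Algorithm 1** ([1, 3])**.** *Step $k$ transforms the particles $x_{k-1}^{(1)},\dots,x_{k-1}^{(N)}$ as follows.*

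1. *Independently for each $i$, solve $dS=g(S,t)\,dt+L(t)\,dB$ from $S(t_{k-1})=x_{k-1}^{(i)}$, and set $\tilde x_k^{(i)}=S(t_k)$.*

2. *Give this particle the weight $w_k^{(i)}$ obtained by evaluating $w_k=z_k\,\rho_k(S(t_k))$ on its path, where*
$$\log z_k=\int_{t_{k-1}}^{t_k}u^T(S,t)L\,dB-\frac12\int_{t_{k-1}}^{t_k}|L^Tu(S,t)|^2dt.\tag{2}$$

3. *Resample in proportion to the weights to get $x_k^{(1)},\dots,x_k^{(N)}$.*

## 3. FILTERING MEASURES AND CIRCULATION

Let $Q_k$ be the transition kernel of (1) from $t_{k-1}$ to $t_k$, and let $\eta_0$ be the law of $X(t_0)$. The filtering measures are given by
$$\alpha_k(\phi)=\eta_{k-1}(Q_k(\phi\rho_k)),\qquad a_k=\alpha_k(1),\qquad \eta_k=\alpha_k/a_k.$$
Their particle approximations are
$$\tilde\alpha_k^N(\phi)=\frac1N\sum_iw_k^{(i)}\phi(\tilde x_k^{(i)}),\qquad \tilde\eta_k^N=\frac{\tilde\alpha_k^N}{\tilde\alpha_k^N(1)},\qquad \eta_k^N(\phi)=\frac1N\sum_i\phi(x_k^{(i)}).$$
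The symbols $\mathrm P_x$ and $\mathrm E_x$ refer to one particle started from $S(t_{k-1})=x$. For bounded $h$, the Girsanov theorem gives
$$\mathrm E_x[w_k\,\phi(S(t_k))]=Q_k(\phi\rho_k)(x).\tag{3}$$

The central quantity is the largest circulation per unit length,
$$\kappa(t)=\sup_\Gamma\frac{\oint_\Gamma u(x,t)\cdot dx}{\oint_\Gamma|L^{-1}(t)\,dx|},\tag{4}$$
where $\Gamma$ ranges over oriented closed polygons of positive length. Reversing the orientation shows that $\kappa\ge0$. The number $\kappa(t)^2/2$ is Mañé's critical value of the Lagrangian $\frac12|L^{-1}(t)\dot x|^2-u(x,t)\cdot\dot x$ with $t$ frozen, although we use only (4). We also put
$$\kappa_\infty(t)=\limsup_{|x|\to\infty}|L^{-1}(t)h(x,t)|,\qquad \bar\kappa=\max(\kappa,\kappa_\infty),$$
$$\sigma_k^2=\int_{t_{k-1}}^{t_k}\kappa^2\,dt,\qquad \bar\sigma_k^2=\int_{t_{k-1}}^{t_k}\bar\kappa^2\,dt,\qquad \sigma=\max_k\sigma_k,\qquad\bar\sigma=\max_k\bar\sigma_k.$$

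For a bounded continuous test function $\phi$, write $e_N=\eta_M^N(\phi)-\eta_M(\phi)$ and define
$$\psi_M=\phi-\eta_M(\phi),\qquad \psi_{k-1}=Q_k(\rho_k\psi_k)/a_k.$$
Then $\eta_k(\psi_k)=0$ for all $k$. The usual asymptotic variance of $\sqrt N e_N$ is
$$v=\sum_{k=0}^M\eta_k(\psi_k^2)+\sum_{k=1}^M\eta_{k-1}(v_k),\qquad v_k(x)=a_k^{-2}\,\mathrm{Var}_x[w_k\psi_k(S(t_k))].$$

We call $\phi$ *non-degenerate* if $\psi_j\not\equiv0$ for some $j\ge1$ with $\sigma_j=\sigma$. This says that the final estimate is sensitive to the state at a worst step. If $\sigma_M=\sigma$, for instance with time-independent coefficients and equal time steps, then every non-constant $\phi$ is non-degenerate.

## 4. DEVIATION THEORY

Our main result is as follows.

**Theorem 2.** *Suppose that $\sigma>0$ and that the following hold.*

1. *Each $\rho_k$ is continuous, and $0<\rho_k\le D<\infty$.*

2. *On each $\mathbb R^n\times[t_{k-1},t_k]$, the drifts $f,g$ are continuous, locally Lipschitz in $x$ and of linear growth, $L$ is continuous and invertible, and $h$ is bounded and uniformly continuous.*

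3. *The initial particles are independent with law $\eta_0$, and resampling is multinomial.*

4. *We have $\kappa_\infty(t)\le\kappa(t)$ for all $t$.*

*Let $c(p)$ be the smallest constant such that*
$$\mathrm E\,|\eta_k^N(\phi)-\eta_k(\phi)|^p\le c(p)\,\|\phi\|_\infty^p\,N^{-p/2}$$
*for all $N\ge1$, all $k=1,\dots,M$ and all bounded Borel $\phi$. Then*
$$\lim_{p\to\infty}\frac{\log c(p)}{p^2}=\frac{\sigma^2}{8}.\tag{5}$$
*For every non-degenerate bounded continuous $\phi$ there is $\varepsilon_0>0$ such that, whenever $\varepsilon_N\le\varepsilon_0$ and $\sqrt N\varepsilon_N\to\infty$,*
$$-\log\mathrm P(|e_N|>\varepsilon_N)\sim\min\left\{\frac{N\varepsilon_N^2}{2v},\ \frac{\log^2(N\varepsilon_N)}{2\sigma^2}\right\}.\tag{6}$$

*Without assumption 4, all limit points in (5) lie in $[\sigma^2/8,\bar\sigma^2/8]$, and for such $\phi$ and $\varepsilon_N$ we still have*
$$\mathrm P(|e_N|>\varepsilon_N)\ge\exp\left(-(1+o(1))\frac{\log^2(N\varepsilon_N)}{2\sigma^2}\right).\tag{7}$$

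Thus, on the logarithmic scale, Gaussian error bars are correct up to $\log N/(2\sigma)$ standard deviations and too optimistic beyond that point.

The lemmas below use only assumptions 1–3. These imply that the kernels $Q_k$ are Feller, so the functions $\psi_k$ are bounded and continuous. The measure $\eta_M$ has full support, so $v>0$ for non-constant $\phi$. The ratios in (4) are equicontinuous in $t$, and $t\mapsto L^{-1}(t)h(\cdot,t)$ is continuous in the supremum norm. Hence $\kappa$ and $\bar\kappa$ are continuous on each time step. Both are bounded by $H=\sup|L^Tu|=\sup|L^{-1}h|$.

The first lemma is a compactly supported version of the min-max formula of [10, 11]. The function $U$ in its proof is Mañé's action potential.

**Lemma 3.** *For every $t$ and $\delta>0$ there is $V\in C_c^\infty(\mathbb R^n)$ such that*
$$\sup_x|L^T(t)(u(x,t)-\nabla V(x))|\le\bar\kappa(t)+3\delta.$$

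*Proof.* The substitution $x=L(t)x'$ replaces $u$ by $L^Tu(Lx',t)$ and reduces the claim to $L=I$. Let
$$U(x)=\sup_\gamma\Big(\int_\gamma u\cdot dx-\kappa\,\mathrm{length}(\gamma)\Big),$$
where $\gamma$ ranges over polygonal paths from $0$ to $x$. Closing $\gamma$ with a segment shows that $U(x)\le(\kappa+H)|x|$. Appending a segment shows that, for unit vectors $e$ and $s>0$,
$$U(x+se)-U(x)\ge\int_0^su(x+re)\cdot e\,dr-\kappa s.$$
Therefore $U$ is Lipschitz, and $|u-\nabla U|\le\kappa$ almost everywhere.

Choose $R$ such that $|u|\le\bar\kappa+\delta$ for $|x|\ge R$, and put
$$b(x)=\Big(\max_{|x'|\le R}|U(x')|-\delta(|x|-R)^+\Big)^+,\qquad U_1=\max(-b,\min(U,b)).$$
The function $U_1$ is Lipschitz, has compact support, and equals $U$ for $|x|\le R$. Almost everywhere outside this ball, its gradient is $\nabla U$ or $\pm\nabla b$. Thus $|u-\nabla U_1|\le\bar\kappa+2\delta$ almost everywhere. Since $u$ is uniformly continuous, a sufficiently fine mollification of $U_1$ has the required property. □

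**Lemma 4.** *For every $s>\bar\sigma_k$ there is $C$ such that*
$$\sup_x\mathrm E_x[w_k^r]\le\exp(Cr+s^2r^2/2)\quad\text{for all }r>0.\tag{8}$$
*Consequently, for every $s>\bar\sigma$ and all large $\ell$,*
$$T(\ell):=\max_k\sup_x\mathrm P_x(w_k>\ell)\le\exp\big(-\log^2\ell/(2s^2)\big).\tag{9}$$

*Proof.* Choose $\delta>0$ with $\int_{t_{k-1}}^{t_k}(\bar\kappa+4\delta)^2dt\le s^2$. By Lemma 3, continuity in $t$ and compactness, we can split $[t_{k-1},t_k]$ into finitely many intervals $I_l$ and find $V_l\in C_c^\infty$ such that
$$|L^T(u-\nabla V_l)|\le\bar\kappa+4\delta\quad\text{on }\mathbb R^n\times I_l.$$
By Itô's formula, $\int_{I_l}\nabla V_l^T(S)L\,dB$ equals the increment of $V_l(S)$ over $I_l$ minus
$$\int_{I_l}\Big(g\cdot\nabla V_l+\tfrac12\mathrm{tr}(LL^T\nabla^2V_l)\Big)(S,t)\,dt.$$
It is therefore bounded by a deterministic constant. By (2), $\log w_k$ is at most a constant plus the terminal value of a continuous martingale that starts at zero and has quadratic variation at most $s^2$. This proves (8). Markov's inequality, optimized over $r$ and applied with a slightly smaller $s$, gives (9). □

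**Lemma 5.** *Let $\sigma_k>0$, let $K$ be compact, and let $O$ be a non-empty bounded open set. Then, as $\ell\to\infty$,*
$$\inf_{x\in K}\mathrm P_x(w_k\ge\ell,\ S(t_k)\in O)\ge\exp\left(-(1+o(1))\frac{\log^2\ell}{2\sigma_k^2}\right).\tag{10}$$

*Proof.* Fix $0<\beta<\sigma_k^2/2$. All integrals are over $[t_{k-1},t_k]$, and all estimates are uniform in $x\in K$.

*Construction of a path.* We find $\delta>0$ and, for all large $r$, a piecewise linear path $\gamma$ with the following properties. It starts at $x$, stays in a compact set independent of $r$ and $x$, and ends at the center of a ball of radius $\delta$ contained in $O$. Moreover,
$$\int|L^{-1}\dot\gamma|^2dt\le(\sigma_k^2+\beta)r^2,\qquad \int u(\gamma+Y,t)\cdot\dot\gamma\,dt\ge(\sigma_k^2-\beta)r\tag{11}$$
for every continuous $Y$ with $\sup|Y|<\delta$.

Split the time step into $m$ equal intervals $I_l$ with left endpoints $\tau_l$. Choose closed polygons $\Gamma_l$ whose ratios $\kappa_l$ in (4) at time $\tau_l$ satisfy $\kappa_l\ge(\kappa(\tau_l)-1/m)^+$. During the first $1/r$ time units of $I_l$, the path moves straight to a vertex of $\Gamma_l$. It then circles $\Gamma_l$ with speed $|L^{-1}(\tau_l)\dot\gamma|=r\kappa_l$. During the last $1/r$ time units before $t_k$, it moves straight to a fixed point of $O$.

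For fixed $m$, the connecting segments have bounded length. They contribute $O(r)$ and $O(1)$, respectively, to the two integrals in (11).

For the circling, first take $Y=0$ and freeze $L$ and $u$ at time $\tau_l$. The length travelled during $I_l$, measured as in (4), is $r\kappa_l|I_l|+O(1)$. Each complete turn has circulation $\kappa_l$ times its length. The contributions of $I_l$ are thus
$$r^2\kappa_l^2|I_l|+O(r)\qquad\text{and}\qquad r\kappa_l^2|I_l|+O(1).$$
While circling, $|\dot\gamma|\le rH\sup\|L\|$, regardless of $m$. By uniform continuity, restoring the time dependence and $Y$ changes the two totals by at most $\omega r^2$ and $\omega r$. Here $\omega$ is independent of $r$ and tends to zero as $m\to\infty$ and $\delta\to0$. Since $\sum_l\kappa_l^2|I_l|\to\sigma_k^2$, we can fix $m$ and $\delta$ such that (11) holds for all large $r$.

*Change of measure.* Take a fixed open ball containing the closed $\delta$-neighborhoods of all these paths, and let $\tau$ be the exit time of $S$ from it. Put
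$$\vartheta(t)=1_{\{t\le\tau\}}L^{-1}(\dot\gamma-g(S,t)).$$
This process is bounded for each $r$, and $\int|\vartheta|^2dt\le(\sigma_k^2+\beta)r^2+O(r)$ surely. By the Girsanov theorem, $dB'=dB-\vartheta\,dt$ defines a Brownian motion under an equivalent measure $\mathrm P'$ with
$$\frac{d\mathrm P_x}{d\mathrm P'}=\exp\Big(-\int\vartheta^TdB'-\frac12\int|\vartheta|^2dt\Big).$$

Up to time $\tau$ we have $S=\gamma+Y$, where $Y(t)=\int_{t_{k-1}}^tL\,dB'$. The event $\{\sup|Y|<\delta\}$ has $\mathrm P'$-probability $p_0>0$, independent of $r$ and $x$. On this event, $\tau>t_k$ and $S(t_k)\in O$. Let $F$ be its intersection with the events
$$\Big|\int u^T(S,t)L\,dB'\Big|\le r^{1/2},\qquad\Big|\int\vartheta^TdB'\Big|\le r^{3/2}.$$
Chebyshev's inequality gives $\mathrm P'(F)\ge p_0-O(1/r)$. On $F$, by (2) and (11),
$$\log z_k=\int u^TL\,dB'+\int u\cdot(\dot\gamma-g)\,dt-\frac12\int|L^Tu|^2dt\ge(\sigma_k^2-\beta)r-O(r^{1/2}).$$
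Since $\inf_O\rho_k>0$, for large $r$ we have $\log w_k\ge(\sigma_k^2-2\beta)r$ on $F$. The formula for the density gives, also for large $r$,
$$\mathrm P_x(F)\ge\exp(-(\sigma_k^2+2\beta)r^2/2).$$
Take $r=\log\ell/(\sigma_k^2-2\beta)$. As $\beta$ is arbitrarily small, (10) follows. □

We now pass to the particle system. The next lemma combines the induction of [3] with a Fuk–Nagaev truncation [15].

**Lemma 6.** *There are $C,c>0$ with the following property. Let $\phi$ be Borel with $\|\phi\|_\infty\le1$, and let $\mathcal E$ be any of*
$$\tilde\alpha_k^N(\phi)-\alpha_k(\phi),\qquad\tilde\eta_k^N(\phi)-\eta_k(\phi),\qquad\eta_k^N(\phi)-\eta_k(\phi),$$
*where $k\le M$. Then, for all $N\ge1$ and $\varepsilon,\ell>0$,*
$$\mathrm P(|\mathcal E|>\varepsilon)\le C\exp\big(-c\min\{N\varepsilon^2,N\varepsilon/\ell\}\big)+CN\,T(\ell).\tag{12}$$

*Proof.* Bounds of the form (12) are preserved, with new constants, under finite sums and constant multiples of the errors. Hoeffding's inequality gives (12) for $\eta_0^N$. Suppose that it holds for $\eta_{k-1}^N$, and condition on the particles at time $t_{k-1}$.

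The variables $\xi_i=w_k^{(i)}\phi(\tilde x_k^{(i)})$ are conditionally independent. By (8), their second moments are at most a constant $E$. The one-sided Bernstein inequality [16, Ch. 2] states that independent variables $\xi_i'\le\ell$ with second moments at most $E$ satisfy
$$\mathrm P\Big(\sum_{i=1}^N(\xi_i'-\mathrm E\xi_i')>N\varepsilon\Big)\le\exp\Big(-\frac{N\varepsilon^2}{2E+2\ell\varepsilon/3}\Big).$$
Apply it to $\xi_i'=\min(\xi_i,\ell)$. The truncation does not increase the means, and it changes no $\xi_i$ outside an event of probability $NT(\ell)$. Repeating the argument for $-\phi$ and using (3), we obtain (12) for
$$\tilde\alpha_k^N(\phi)-\eta_{k-1}^N(Q_k(\phi\rho_k)).$$
Since $\|Q_k(\phi\rho_k)\|_\infty\le D$, the induction hypothesis now gives (12) for the first error. For the second error, use
$$a_k|\tilde\eta_k^N(\phi)-\eta_k(\phi)|\le|\tilde\alpha_k^N(\phi)-\alpha_k(\phi)|+|\tilde\alpha_k^N(1)-a_k|.$$
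For the third, apply Hoeffding's inequality to the resampling step. □

Next we show that one heavy particle causes an error which survives the remaining steps.

**Lemma 7.** *Let $1\le j\le M$, let $|\psi_j|\ge b>0$ on a Borel set $O$, and let $K$ be compact with $\eta_{j-1}(K)>0$. There are $A,\varepsilon_0>0$ such that, if $\varepsilon_N\le\varepsilon_0$ and $\sqrt N\varepsilon_N\to\infty$, then for all large $N$*
$$\mathrm P(|e_N|>\varepsilon_N)\ge\tfrac12\inf_{x\in K}\mathrm P_x(w_j\ge AN\varepsilon_N,\ S(t_j)\in O).$$

*Proof.* Put $\Lambda=8D/\min_ka_k$ and $\delta_k=2\Lambda^{M-k}\varepsilon_N$. Choose $\varepsilon_0$ so that $\delta_j\le b/4$, and define the constant $A$ by $A\varepsilon_N=(4+8D)\delta_j/b$.

By (9) and Lemma 6 with $\ell=\sqrt N$, with probability $1-o(1)$ we have
$$\eta_{j-1}^N(K)>0,\qquad a_j|\eta_{j-1}^N(\psi_{j-1})|\le\delta_j.$$
Condition on such particles, and let $i$ be the first index with $x_{j-1}^{(i)}\in K$. Consider the sums
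$$\sum_{l\ne i}w_j^{(l)}\psi_j(\tilde x_j^{(l)})\qquad\text{and}\qquad\sum_{l\ne i}w_j^{(l)}.$$
Their means are at most $N\delta_j+O(1)$ and $ND$ in absolute value, and their variances are $O(N)$, uniformly in the conditioning. With probability $1-o(1)$, their absolute values are therefore at most $2N\delta_j$ and $2ND$.

This event is conditionally independent of particle $i$. If that particle has weight $w\ge AN\varepsilon_N$ and ends in $O$, then
$$|\tilde\eta_j^N(\psi_j)|\ge\frac{bw-2N\delta_j}{w+2ND}\ge2\delta_j.$$
Resampling has conditional variance $O(1/N)$. Hence $|\eta_j^N(\psi_j)|\ge\delta_j$ follows with conditional probability $1-o(1)$.

Now let $k>j$ and suppose that $|\eta_{k-1}^N(\psi_{k-1})|\ge\delta_{k-1}$. The conditional mean of $\tilde\alpha_k^N(\psi_k)$ is $a_k\eta_{k-1}^N(\psi_{k-1})$, whose absolute value is at least $8D\delta_k$. By Chebyshev's inequality, with conditional probability $1-o(1)$ uniformly in the past,
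$$|\tilde\alpha_k^N(\psi_k)|\ge4D\delta_k,\qquad\tilde\alpha_k^N(1)\le2D,\qquad|\eta_k^N(\psi_k)|\ge\delta_k.$$
After finitely many steps we obtain $|e_N|\ge\delta_M=2\varepsilon_N$. □

The Gaussian part of (6) follows by the method of [6, 7], applied after truncating the weights.

**Lemma 8.** *Let $v>0$, $\lambda_N\to\infty$, $\lambda_N=O(\log N)$ and $\ell_N=\sqrt N/\log^2N$. On an enlarged probability space there are variables $Y_N$ and events $\Omega_N$ such that $|\sqrt Ne_N-Y_N|\le1$ on $\Omega_N$ for large $N$,*
$$\mathrm P(\Omega_N^c)\le Ce^{-cN^{1/6}}+CN\,T(\ell_N),\tag{13}$$
*and $\log\mathrm P(|Y_N|>b\lambda_N)\sim-b^2\lambda_N^2/(2v)$ for each $b>0$.*

*Proof.* Define $\zeta_0=\eta_0^N(\psi_0)$ and, for $k\ge1$,
$$\chi_k=\tilde\alpha_k^N(\psi_k)/a_k-\eta_{k-1}^N(\psi_{k-1}),\qquad\zeta_k=\eta_k^N(\psi_k)-\tilde\eta_k^N(\psi_k).$$
Telescoping gives
$$e_N=\zeta_0+\sum_{k=1}^M(\chi_k+\zeta_k)+\sum_{k=1}^M\tilde\eta_k^N(\psi_k)\big(1-\tilde\alpha_k^N(1)/a_k\big).\tag{14}$$
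Given its past, each of $\zeta_0,\chi_1,\zeta_1,\dots,\zeta_M$ is an average of $N$ independent centered variables. For $k\ge1$, the conditional variances of $\sqrt N\chi_k$ and $\sqrt N\zeta_k$ are $\eta_{k-1}^N(v_k)$ and $\tilde\eta_k^N(\psi_k^2)-\tilde\eta_k^N(\psi_k)^2$. We call $\eta_{k-1}(v_k)$ and $\eta_k(\psi_k^2)$ their limiting variances. The variance of $\sqrt N\zeta_0$ is exactly $\eta_0(\psi_0^2)$.

Let $\Omega_N$ be the event that all weights are at most $\ell_N$ and that, for every $k\ge1$, the quantities
$$\tilde\alpha_k^N(1)-a_k,\quad\tilde\eta_k^N(\psi_k),\quad(\tilde\eta_k^N-\eta_k)(\psi_k^2),\quad(\eta_{k-1}^N-\eta_{k-1})(v_k)$$
are at most $N^{-1/3}$ in absolute value. Lemma 6 gives (13). On $\Omega_N$, the last sum in (14) is $O(N^{-2/3})$.

We modify the other terms in two ways.

- In $\chi_k$, replace each weight $w$ by $\min(w,\ell_N)$ and center the summands again. By (8) with $r=3$, the conditional means of the summands change by $O(\ell_N^{-2})=o(N^{-1/2})$, and their variances change by $o(1)$, uniformly.
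- Whenever the original conditional variance of $\sqrt N\chi_k$ or $\sqrt N\zeta_k$ differs from its limit by more than $2N^{-1/3}$, replace that scaled term by an independent centered Gaussian with the limiting variance. This decision depends only on the past, and no replacement occurs on $\Omega_N$.

Let $Y_N$ be $\sqrt N$ times the sum of the modified terms. Then $\sqrt Ne_N-Y_N=o(1)$ uniformly on $\Omega_N$.

Fix $q\in\mathbb R$. Each non-Gaussian individual summand of $q\lambda_NY_N$ is bounded by $O(\lambda_N\ell_N/\sqrt N)=o(1)$. For a centered variable $\xi$ with this bound, $\log\mathrm Ee^\xi=(1+o(1))\mathrm E\xi^2/2$. All these error terms have deterministic bounds, so successive conditioning gives
$$\lambda_N^{-2}\log\mathrm E\,e^{q\lambda_NY_N}\to q^2v/2.$$
By the Gärtner–Ellis theorem [17, Thm. 2.3.6], $Y_N/\lambda_N$ satisfies a large deviation principle with speed $\lambda_N^2$ and rate $b\mapsto b^2/(2v)$. This gives the last claim. □

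*Proof of Theorem 2.* Choose $j$ with $\sigma_j=\sigma$ and $\psi_j\not\equiv0$. By continuity, $|\psi_j|$ is bounded away from zero on some open ball $O$. Lemmas 5 and 7 give (7).

*Proof of (6).* Under assumption 4 we have $\bar\sigma=\sigma$. Denote the two entries of the minimum in (6) by $I_N$ and $J_N$, and put $\lambda_N=\sqrt N\varepsilon_N$. It suffices to treat subsequences along which $\lambda_N/\log N$ converges in $[0,\infty]$.

If the limit is infinite, then $I_N/J_N\to\infty$. Apply Lemma 6 with $\ell=N\varepsilon_N/\log^3N$. The exponent in the first term of (12) grows faster than $\log^2N$. By (9), the second term is at most $e^{-(1+o(1))J_N}$. Together with (7), this proves (6).

If the limit is finite, then $\log(N\varepsilon_N)\sim\log\ell_N\sim\frac12\log N$, and $I_N/J_N$ converges. Lemma 8 and (9) give
$$e^{-(1+o(1))I_N}-e^{-(1+o(1))J_N}\le\mathrm P(|e_N|>\varepsilon_N)\le e^{-(1+o(1))I_N}+e^{-(1+o(1))J_N}.$$
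When $\lim I_N/J_N<1$, this proves (6). Otherwise (6) follows from the upper bound and (7).

*Proof of (5).* We do not use assumption 4 until the last line. Fix $s>\bar\sigma$ and $\beta\in(0,1)$. For Borel $\phi$ with $\|\phi\|_\infty\le1$, let $\Xi=\sqrt N|\eta_k^N(\phi)-\eta_k(\phi)|$, so that $\Xi\le2\sqrt N$.

For $1\le\lambda\le2\sqrt N$, take $\ell=\sqrt N\lambda^{1-\beta}$. Then $N\le\ell^2$ and $\ell\ge\lambda^{2-\beta}/2$. With $r=2+(p+1)/(2-\beta)$, (8) and Markov's inequality give
$$N\,T(\ell)\le\ell^{2-r}e^{Cr+s^2r^2/2}\le2^{p+1}\lambda^{-p-1}e^{Cr+s^2r^2/2}.$$
Lemma 6 gives $\mathrm P(\Xi>\lambda)\le Ce^{-c\lambda^\beta}+CN\,T(\ell)$. Integrating against $p\lambda^{p-1}d\lambda$, we obtain
$$c(p)\le e^{O(p\log p)}+e^{O(p)+s^2r^2/2}.$$
Letting $p\to\infty$, and then $\beta\downarrow0$ and $s\downarrow\bar\sigma$, yields $\limsup p^{-2}\log c(p)\le\bar\sigma^2/8$.

For the lower bound, stop the filter at a step $j$ with $\sigma_j=\sigma$. Apply (7) there to a non-constant continuous $\phi$ with $\|\phi\|_\infty\le1$, taking $\varepsilon_N=\varepsilon_0$. This gives
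$$c(p)\ge N^{p/2}\varepsilon_0^p\exp\big(-(1+o(1))\log^2N/(2\sigma^2)\big),$$
where the $o(1)$ term does not depend on $p$. The choice $N=\lceil e^{\sigma^2p/2}\rceil$ yields $\liminf p^{-2}\log c(p)\ge\sigma^2/8$. Under assumption 4, the two bounds coincide. □

## 5. CHECKING ASSUMPTION 4 AND THE CONDITION $\sigma>0$

Assumption 4 holds whenever $h$ vanishes at infinity, even if $f$ and $g$ are unbounded. The condition $\sigma>0$ says exactly that $u(\cdot,t)$ fails to be a gradient for some $t$. For smooth localized drift differences, this gives a dichotomy.

**Corollary 9.** *Suppose that assumptions 1–3 hold, that $L$ and $h$ are smooth on each time step, and that $h$ has compact support. If $u(\cdot,t)$ is a gradient for every $t$, then*
$$\mathrm P(|\eta_k^N(\phi)-\eta_k(\phi)|>\varepsilon)\le Ce^{-cN\varepsilon^2}\tag{15}$$
*for all $N$, $\varepsilon>0$, $k\le M$ and $\|\phi\|_\infty\le1$. Otherwise $\sigma>0$, and (5) and (6) hold.*

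*Proof.* In the first case, $u=\nabla V$ with $V(x,t)=\int_0^1u(sx,t)\cdot x\,ds$. Both $V$ and $\partial_tV$ are bounded, because a segment meets the support of $u$ in a set of bounded length. The spatial derivatives of $V$ have compact support. Itô's formula and (2) show that the weights are bounded by some $\ell$, so $T(\ell)=0$. Only $\varepsilon\le2$ matters, and (12) gives (15). The second case is Theorem 2. □

Adding a field of the form $LL^T\nabla G$ to $g$ leaves (4) unchanged. Hence no such modification that respects assumption 2 can improve the exponent in (7). For bounded $f$, this covers the constant importance drifts $g=b_k$ associated with extended and unscented Kalman filters in [3].

Lemmas 4 and 5 also identify the weight moments. Under assumption 4,
$$\log\sup_x\mathrm E_x[w_k^p]\sim\sigma_k^2p^2/2\qquad\text{when }\sigma_k>0.$$
The argument of [3], applied to the weights (2), produces a constant proportional to this moment. By (5), its exponent can be divided by four and no further.

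## 6. EXAMPLE: VORTEX MODEL

Take $n=2$, $L=I$, $g=0$, $t_k=k\Delta$, and
$$f(x)=\omega(|x|)\,(-x_2,x_1)^T+\nabla W(x),$$
where $0\ne\omega\in C_c^\infty(0,\infty)$ and $W\in C_c^\infty(\mathbb R^2)$. Let assumptions 1 and 3 hold. The gradient term has no circulation. The circulation per unit length of the first term is at most $\max_r r|\omega(r)|$, and polygons approximating a suitable circle approach this value. Theorem 2 therefore applies to every non-constant bounded continuous $\phi$, with
$$\sigma^2=\Delta\max_r r^2\omega(r)^2.$$
This constant depends neither on $W$ nor on the measurements, whereas $\sup|h|$ can be arbitrarily large.

The analysis in [3] is written in terms of the marginal ratio $dQ_k/d\Pi_k$, where $\Pi_k$ is the transition kernel of $S$. This ratio is the conditional expectation of $z_k$ given the endpoints. The next result shows that the two kinds of weights lead to different error tails.

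**Proposition 10.** *In the vortex model, $dQ_k/d\Pi_k$ is bounded. The filter that uses it in place of $z_k$ therefore satisfies (15).*

*Proof.* Work on $[0,\Delta]$ and write $S(t)=x+tb+Y(t)$. Here $b=B(\Delta)/\Delta$, and $Y$ is a Brownian bridge independent of $b$. In the filtration enlarged by $b$,
$$dY=dB'-\frac{Y}{\Delta-t}\,dt$$
for a Brownian motion $B'$, and the enlargement does not change the stochastic integral in (2).

Let $f$ vanish outside the ball of radius $R$. The time that $S$ spends in this ball, multiplied by $|b|$, is at most $2(R+\sup|Y|)$. Hence
$$\log z_k\le\int_0^\Delta f^T(S)\,dB'+2HR+H\|Y\|_*,\qquad\|Y\|_*=2\sup|Y|+\int_0^\Delta\frac{|Y(t)|}{\Delta-t}\,dt.$$
Since $\mathrm E|Y(t)|\le\sqrt{2(\Delta-t)}$, the seminorm $\|Y\|_*$ is almost surely finite. By Fernique's theorem it has all exponential moments. The Cauchy–Schwarz inequality now gives
$$\mathrm E_x[z_k\mid b]\le e^{2HR+H^2\Delta}\big(\mathrm E\,e^{2H\|Y\|_*}\big)^{1/2},$$
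which depends on neither $x$ nor $b$. The marginal weights also satisfy (3), so the proof of Lemma 6 applies to them with $T(\ell)=0$ for a fixed $\ell$. □

## 7. EXAMPLE: BENEŠ MODEL

Without assumption 4, circulation alone does not determine the tail. Consider the Beneš example of [3], with $n=M=1$, $L=1$, $t_1-t_0=\Delta$, $f=\tanh$ and a constant importance drift $g=b$. Let $\rho_1$ be a Gaussian density whose mean $\theta(x)$ is bounded and continuous, so that $\inf\rho_1>0$.

In one dimension $\sigma=0$, while here $\bar\sigma^2=\Delta(1+|b|)^2$. For a path from $x$ to $x'$, Itô's formula gives
$$z_1=\frac{\cosh x'}{\cosh x}\exp\Big(-b(x'-x)+\frac{(b^2-1)\Delta}{2}\Big).$$
This is also the ratio of the transition densities. Contrary to a remark in [3, Sec. 7], it is unbounded. The convergence asserted there is nevertheless valid, by (8).

Let $x'$ tend to infinity in a direction in which $bx'\le0$. Then $\log w_1=(1+|b|)|x'|+O(1)$, uniformly for $x$ in a compact set. Since $x'$ is Gaussian with variance $\Delta$, (10) holds with $\bar\sigma$ in place of $\sigma_1$ for every set $O=\{|x'|>R\}$.

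For $\phi=\tanh$, the function $|\psi_1|$ is bounded away from zero on such a set when $R$ is large. Lemma 7 and the proof of Theorem 2 then give (5), and (6) for this $\phi$, with $\bar\sigma$ in place of $\sigma$. Thus the general upper bound $\bar\sigma^2/8$ is attained.

## 8. CONCLUSION AND DISCUSSION

For a bounded, uniformly continuous drift difference with non-zero circulation, the $L_p$ bounds of [3] cannot be upgraded to exponential concentration. When the difference is small enough at infinity, Mañé's critical value gives the exact leading order of both the logarithm of the best $L_p$ constant and the logarithm of the far error tail. The vortex model shows that this obstruction comes from weighting whole paths, since it can occur even when the ratio of transition densities is bounded.

The results concern a fixed number of measurements and exact simulation of the stochastic differential equations. When assumption 4 fails, particles that travel far compete with particles that circle, and in general we have only located the constant between $\sigma^2$ and $\bar\sigma^2$.

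## 9. REFERENCES

[1] S. Särkkä and T. Sottinen, "Application of Girsanov theorem to particle filtering of discretely observed continuous-time non-linear systems," *Bayesian Analysis*, vol. 3, pp. 555–584, 2008.

[2] I. S. Mbalawata and S. Särkkä, "Moment conditions for convergence of particle filters with unbounded importance weights," *Signal Processing*, vol. 118, pp. 133–138, 2016.

[3] S. Särkkä and E. Moulines, "On the $L_p$-convergence of a Girsanov theorem based particle filter," in *Proceedings of ICASSP*, 2016, pp. 3989–3993.

[4] P. Del Moral and A. Guionnet, "Large deviations for interacting particle systems: applications to non-linear filtering," *Stochastic Processes and their Applications*, vol. 78, pp. 69–95, 1998.

[5] P. Del Moral and E. Rio, "Concentration inequalities for mean field particle models," *Annals of Applied Probability*, vol. 21, pp. 1017–1052, 2011.

[6] R. Douc, A. Guillin, and J. Najim, "Moderate deviations for particle filtering," *Annals of Applied Probability*, vol. 15, pp. 587–614, 2005.

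[7] P. Del Moral, S. Hu, and L. Wu, "Moderate deviations for mean field particle models," arXiv:1204.3308, 2012.

[8] G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang, "On importance sampling and independent Metropolis–Hastings with an unbounded weight function," arXiv:2411.09514, 2024.

[9] A. M. Metelli, A. Russo, and M. Restelli, "Subgaussian and differentiable importance sampling for off-policy evaluation and learning," in *Advances in Neural Information Processing Systems*, 2021.

[10] G. Contreras, R. Iturriaga, G. P. Paternain, and M. Paternain, "Lagrangian graphs, minimizing measures and Mañé's critical values," *Geometric and Functional Analysis*, vol. 8, pp. 788–809, 1998.

[11] A. Fathi and E. Maderna, "Weak KAM theorem on non compact manifolds," *Nonlinear Differential Equations and Applications*, vol. 14, pp. 1–27, 2007.

[12] D. A. Gomes, "A stochastic analogue of Aubry–Mather theory," *Nonlinearity*, vol. 15, pp. 581–603, 2002.

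[13] N. Anantharaman, "On the zero-temperature or vanishing viscosity limit for certain Markov processes arising from Lagrangian dynamics," *Journal of the European Mathematical Society*, vol. 6, pp. 207–276, 2004.

[14] A. Galkin and M. Mariani, "Asymptotic properties of random homology induced by diffusion processes," arXiv:2406.17683, 2024.

[15] S. V. Nagaev, "Large deviations of sums of independent random variables," *Annals of Probability*, vol. 7, pp. 745–789, 1979.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
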